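\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[english]{babel}

\newcommand{\R}{{\mathbb R}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\Ent}{{\rm Ent}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\eps}{\varepsilon}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{res}{Lemma}
\newtheorem{cor}{Corollary}
\renewenvironment{proof}{\noindent{\bf Proof:} }{\hfill $\square$ \medskip}

\begin{document}
\begin{center}
{\Large \sc The Least Variance of Mass Preserving Delaunay Estimators
of a Constant Poisson Intensity}\\[.3in]
Claude. Autonomous unpublished manuscript\\[.2in]
\end{center}

\begin{verse}
{\footnotesize
\noindent{\bf Abstract}\\
\noindent
The Delaunay tessellation field estimator spreads the mass of each point over
one ring of Delaunay cells. We allow $k$ rings and any translation invariant
rule, which may depend on the whole pattern. For a stationary Poisson process
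of intensity $\lambda$ on all of $\R^d$, with $d\geq2$ fixed, the infimum of
the variance is $\lambda^2k^{-(2d^2-2+o(1))k}$ as $k\to\infty$. On the line it
is computed for every $k$ and is asymptotic to $\pi^2\lambda^2/(24k^2)$. For all
$d$ and $k$, the infimum is approached by iterative scaling.\\[0.2in]

\noindent{\em Keywords \& Phrases:}
Delaunay tessellation field estimator, graph distance, iterative scaling, large
deviations, mass preservation, Poisson point process, variance lower bound.

\noindent{\em 2020 Mathematics Subject Classification:} 60G55, 60D05, 62M30.
}
\end{verse}

\section{Preliminaries and notation}

Let $\Phi$ be a stationary Poisson process on $\R^d$ with intensity
$\lambda>0$. Except where $\lambda$ is displayed, the unit of length is chosen
so that $\lambda=1$. The symbols $\PP^0$ and $\EE^0$ refer to the Palm version
$\Phi\cup\{0\}$. We write $|\cdot|$ for volume, $n(\cdot)$ for cardinality and
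$b(x,r)$ for an open ball. A set is {\em vacant\/} if it contains no point of
the pattern. The positive constants $c$ and $K$ depend on $d$ only and may
change from line to line.

The {\em Voronoi cell\/} $C(x)$ consists of the locations that have $x$, its
nucleus, as a nearest point of the pattern. A {\em Delaunay cell\/} is a simplex
spanned by $d+1$ points whose open circumscribed ball is vacant. Almost surely,
both families are locally finite tessellations by convex polytopes. Two points
are vertices of a common Delaunay cell precisely when their Voronoi cells meet,
and these cells then share a facet \cite{Moll94,SchnWeil08}. Such points are
{\em neighbours}, or one {\em step\/} apart.

Let $B_j(x)$ be the set of points at most $j$ steps from $x$, and put
\[
U_j(x)=\bigcup_{y\in B_j(x)}C(y).
\]
For $k\geq1$, let $W_k(x)$ be the union of the Delaunay cells with a vertex in
$B_{k-1}(x)$. Thus $W_1(x)$ is the contiguous Voronoi cell of $x$, and $W_k(x)$
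consists of $k$ rings of Delaunay cells around $x$.

\begin{res}\label{l:range}
For integers $k,R\geq1$ there is an event ${\cal E}(k,R)$ of probability at
least $1-Kk^de^{-cR^d}$ on which $W_k(0)\subset b(0,2kR)$ in the pattern
$\Phi\cup\{0\}$, and $0\in W_k(x)$ implies $x\in b(0,2kR)$ in the pattern
$\Phi$. Under $\PP^0$, each positive moment of $|W_k(0)|$ and of $n(B_k(0))$ is
bounded by a polynomial in $k$.
\end{res}

\begin{proof}
Let ${\cal E}(k,R)$ be the event that no ball of radius $R$ that meets
$b(0,2kR)$ is vacant for $\Phi$. Such a ball contains one of at most $Kk^d$
half-open cubes of a grid with mesh $R/\sqrt d$, whence the probability bound.
On the event, every Delaunay cell of either pattern that meets $b(0,2kR)$ has
diameter less than $2R$. A chain of $k$ intersecting cells that starts at the
origin therefore stays in this ball. The moment bounds follow by summing over
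$R$ and using the Cauchy--Schwarz inequality.
\end{proof}

\section{Delaunay estimators of order $k$}

The Delaunay tessellation field estimator (DTFE) is due to Schaap and Van de
Weygaert \cite{SchaWeyg00}. Van Lieshout \cite{Lies09} wrote its piecewise
constant version as an adaptive kernel estimator, in which each point $x$
distributes unit mass uniformly over $W_1(x)$. She proved that for a stationary
Poisson process on $\R^d$ it is unbiased with variance $c_d\lambda^2$, and that
$c_1=2(2-\pi^2/6)\approx0.71$. We ask how far the variance can be lowered by
distributing the mass in a better way, or over more rings.

\begin{defn}\label{d:kernel}
A kernel of order $k$ is a measurable function $g(u\mid x,\varphi)\geq0$,
invariant under joint translation of its arguments, such that almost surely,
for all $x\in\Phi$, $g(\cdot\mid x)=g(\cdot\mid x,\Phi)$ is a probability density
that vanishes outside $W_k(x)$. Set
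\[
\widehat\lambda_g(u)=\sum_{x\in\Phi}g(u\mid x),\qquad
v_d(k)=\inf_g\ \lambda^{-2}\,\Var\,\widehat\lambda_g(0),
\]
where the infimum is over all kernels of order $k$.
\end{defn}

The kernel may depend on the entire pattern, and even on $\lambda$. The
restriction on its support is a local form of mass preservation, since for
every Borel set $A$,
\[
n(\{x: W_k(x)\subset A\})\leq\int_A\widehat\lambda_g(u)\,du\leq
n(\{x:W_k(x)\cap A\neq\emptyset\}).
\]
The DTFE has order one, whether it is interpolated linearly or by constants.
For translation invariant $f\geq0$, the Campbell--Mecke theorem gives
\begin{equation}\label{e:CM}
\EE\sum_{x\in\Phi}f(0,x,\Phi)=\EE^0\int f(u,0,\Phi)\,du .
\end{equation}
In particular, every $\widehat\lambda_g$ is unbiased.

Our main result, Theorem~\ref{t:main}, is that for fixed $d\geq2$,
\[
v_d(k)=k^{-(2d^2-2+o(1))k},\qquad k\to\infty .
\]
The exponent is $6$ in the plane and $16$ in space. Theorem~\ref{t:line} gives
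$v_1(k)$ for every $k$, and Theorem~\ref{t:scaling} provides explicit estimators
whose variances decrease to $v_d(k)$.

Variance reduction for tessellation estimators has been pursued by thinning and
averaging \cite{Mora19}, but we know of no earlier bounds for the class in
Definition~\ref{d:kernel}. Without a restriction on the support the infimum would
be zero, because space can be divided among the points into sets of equal
volume \cite{HHP06}. For $d\geq3$, the probability that such a set has diameter
greater than $r$ can be made as small as $Ke^{-cr^d}$ \cite{MarkTima16}. This
might suggest that $v_d(k)$ behaves like $e^{-ck^d}$. It is much larger, because
a point may be trapped inside $k$ very thin rings. The main task is to find the
probability of such a trap.

We shall need some moments of the direct analogue of the DTFE,
\[
\rho_0(u)=\sum_{x\in\Phi}g_0(u\mid x),\qquad
g_0(u\mid x)=\frac{1\{u\in W_k(x)\}}{|W_k(x)|}.
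\]
A stationary field written without its argument is evaluated at the origin.

\begin{res}\label{l:moments}
(a) For all $d,k\geq1$, both $\EE\rho_0^2$ and $\EE\rho_0^{-1}$ are finite.
(b) For fixed $d$ and $p\geq2$, $\EE\rho_0^p$ is bounded by a polynomial in $k$
for all sufficiently large $k$.
\end{res}

\begin{proof}
By (\ref{e:CM}),
$\EE\rho_0^{-1}=\EE^0\int g_0(u\mid0)\rho_0(u)^{-2}du\leq\EE^0|W_k(0)|^2<\infty$.
If $W_k(x)$ and $W_k(y)$ share a cell, then $y\in B_{2k}(x)$. Hence H\"older's
inequality and (\ref{e:CM}) yield
\[
\EE\rho_0^p\leq\EE^0\left[\left(n(B_{2k}(0))/|W_k(0)|\right)^{p-1}\right].
\]
In view of Lemma~\ref{l:range}, it remains to bound negative moments of
$|W_k(0)|$. We use the fact that a simplex of volume at most $t$ has a vertex
within distance $(d!\,t)^{1/d}$ of the affine hull of the preceding ones.

For (a), it suffices that $\EE^0|W_1(0)|^{-q}<\infty$ for some $q>1$. If $d=1$,
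$|W_1(0)|$ is the sum of two independent exponentials and any $q<2$ will do.
If $d\geq2$, bound $|W_1(0)|^{-q}$ by the sum of $|D|^{-q}$ over the Delaunay
cells $D$ at the origin. By Miles' formula for the typical cell
\cite[Section~10.4]{SchnWeil08}, the mean of this sum is a constant multiple of
\[
\int_0^\infty r^{d^2-1-dq}e^{-|b(0,r)|}\,dr
\int_{(S^{d-1})^{d+1}}\Delta(u_0,\dots,u_d)^{1-q}\,du_0\cdots du_d ,
\]
where $\Delta$ is the volume of the convex hull. The set $\{\Delta\leq t\}$ has
measure $O(t^{1/(2d)})$, so both integrals are finite for $q$ close to one.

For (b), fix $j$ and choose, for $i=1,\dots,j$, a Delaunay cell with vertices at
both $2i-1$ and $2i$ steps from the origin. These cells lie in $W_{2j}(0)$ and
their vertex sets are disjoint subsets of $\Phi$. Counting such configurations
in $b(0,4jR)$, we find
\[
\PP^0(|W_{2j}(0)|\leq t)\leq Kj^de^{-cR^d}+\left(K(jR)^{d(d+1)}t^{1/d}\right)^j .
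\]
With $R=\lceil t^{-1/(2d^2(d+1))}\rceil$ this is $O(t^{j/(2d)})$ as $t\to0$.
Since $j$ is arbitrary and $W_k(0)$ increases with $k$, any given negative
moment is bounded uniformly in large $k$.
\end{proof}

\section{Minimising the variance by iterative scaling}

Starting from $g_0$, let each point move mass away from places where the
current estimate is high:
\begin{equation}\label{e:iteration}
g_{t+1}(u\mid x)=\frac{g_t(u\mid x)}{a_t(x)\rho_t(u)},\qquad
\rho_t(u)=\sum_{x\in\Phi}g_t(u\mid x),\qquad
a_t(x)=\int\frac{g_t(u\mid x)}{\rho_t(u)}\,du .
\end{equation}
Every $g_t$ is a kernel of order $k$. The estimator $\rho_t$ is constant on
Delaunay cells, is computed from finitely many cells around $u$, and involves
neither $\lambda$ nor a Euclidean bandwidth.

The recursion is Sinkhorn's matrix scaling \cite{Sink64}, whose limit points for
finite matrices are described in \cite{Aas14}. The proof below adapts two known
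arguments to our setting: the entropy estimate for alternating scaling
\cite{CsisTusn84,Lege21}, and the optimality of balanced loads for all convex
costs \cite{Haje90}, \cite[Proposition~7.1]{AnanSale16}.

\begin{thm}\label{t:scaling}
Let $\Phi$ be a unit rate Poisson process on $\R^d$, $d\geq1$, and let $k\geq1$.
Then $\Var\,\rho_t$ decreases to $v_d(k)$. Moreover, $\rho_t$ converges in $L^2$
to a limit $\rho$ such that, for all $s>0$,
\begin{equation}\label{e:stoploss}
\EE(\rho-s)_+=\inf_g\EE(\widehat\lambda_g-s)_+ ,
\end{equation}
the infimum being over kernels of order $k$.
\end{thm}

\begin{proof}
Note that $\rho_{t+1}(u)$ is the average of $1/a_t(x)$ with weights
$g_t(u\mid x)/\rho_t(u)$, and that $1/a_t(x)$ is the average of $\rho_t$ under
$g_{t+1}(\cdot\mid x)$. For $\psi$ convex and bounded below on $(0,\infty)$,
Jensen's inequality and (\ref{e:CM}) therefore give
\begin{equation}\label{e:Jensen}
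\EE\psi(\rho_{t+1})\leq\EE^0\left[a_t(0)\,\psi(1/a_t(0))\right]\leq\EE\psi(\rho_t).
\end{equation}
Thus the variances decrease. By Lemma~\ref{l:moments}(a), the $\rho_t^2$ are
uniformly integrable and $\EE\rho_t^{-1}$ is bounded. Also,
$\Ent(\rho_t):=\EE[\rho_t\log\rho_t]$ decreases to a limit $\Ent_\infty$.

Fix $i,j$, and put $g=(g_i+g_j)/2$, $\sigma=(\rho_i+\rho_j)/2$ and
\[
H_t=\EE^0\int g(u\mid0)\log\frac{g(u\mid0)}{g_t(u\mid0)}\,du\geq0 .
\]
As $g(u\mid0)\leq\sigma(u)$, we have $H_0\leq\Ent(\sigma)+\EE^0|W_k(0)|<\infty$.
By non-negativity of relative entropy and (\ref{e:Jensen}) with $\psi(y)=y\log y$,
\[
H_{t+1}-H_t=\EE[\sigma\log\rho_t]+\EE^0\log a_t(0)
\leq\Ent(\sigma)-\Ent(\rho_{t+1}).
\]
Since $H_t$ stays non-negative, $\Ent(\sigma)\geq\Ent_\infty$. Pinsker's
inequality now shows that
\[
\tfrac18\left(\EE|\rho_i-\rho_j|\right)^2
\leq\tfrac12\Ent(\rho_i)+\tfrac12\Ent(\rho_j)-\Ent_\infty\to0,\qquad i,j\to\infty.
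\]
By the moment bounds, $\rho_t\to\rho>0$ in $L^2$ and $\log\rho_t\to\log\rho$
in $L^1$.

Consequently, $\phi_t=t^{-1}\sum_{i<t}\log\rho_i$ tends to $\log\rho$ almost surely
along a subsequence. By stationarity this happens on all Delaunay cells at once,
and hence also under $\PP^0$. On the finitely many cells of $W_k(0)$, the density
$g_t(\cdot\mid0)$ is proportional to $e^{-t\phi_t}$. Along the subsequence it thus
concentrates on the cells where $\rho$ attains its minimum $\rho_{\min}$ over
$W_k(0)$. By (\ref{e:CM}), for any kernel $g$ of order $k$,
\[
\EE[\rho\,1\{\rho>s\}]=\lim_t\EE[\rho_t\,1\{\rho>s\}]
=\PP^0(\rho_{\min}>s)\leq\EE[\widehat\lambda_g\,1\{\rho>s\}].
\]
Subtracting $s\,\PP(\rho>s)$ gives $\EE(\rho-s)_+\leq\EE(\widehat\lambda_g-s)_+$.
Since $\rho_t\to\rho$, (\ref{e:stoploss}) follows. Integration over $s$ gives
$\EE\rho^2\leq\EE\widehat\lambda_g^2$, so $\Var\,\rho=v_d(k)$.
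\end{proof}

\section{Poisson processes in two or more dimensions}

In this section $d\geq2$ and $\alpha=2(d^2-1)$.

\subsection{A lower bound for the variance}

We enclose a cluster of points in a nest of simplices. Nested triangles are a
familiar source of planar graphs with large diameter, and the cost of $k^{-2}$
per point that appears below when $d=2$ is also that of a Voronoi cell with $k$
sides \cite{Hilh05}.

\begin{thm}\label{t:lower}
For a stationary Poisson process on $\R^d$, $d\geq2$, and all $k\geq1$,
\[
v_d(k)\geq e^{-Kk}\,k^{-\alpha k}.
\]
\end{thm}

\begin{proof}
By scaling we may take $\lambda=k$. Let the unit vectors $e_0,\dots,e_d$ be the
vertices of a regular simplex centred at the origin. For $0\leq j\leq k$, put
$t_j=1+j/k$ and
\[
\Sigma_j=\{w:\max_i\langle w,e_i\rangle\leq t_j\}.
\]
This is a regular simplex with circumradius $dt_j\leq2d$. Let $b=b(0,4d)$ and
$\eta=1/(20d)$, and define disjoint cylinders
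\[
Z_{ij}=\{te_i+\xi:\ |t-t_j|\leq\eta/k,\ \xi\perp e_i,\ \|\xi\|\leq\eta/k^2\}.
\]
Consider the event that each cylinder contains exactly one point, that
$b(0,\eta)$ contains exactly $N=\lceil2k|b|\rceil$ points, and that $b$ contains
no others. Since $k|Z_{ij}|=ck^{2-2d}$, its probability is
\[
e^{-k|b|}\,\frac{(k|b(0,\eta)|)^N}{N!}\,(ck^{2-2d})^{(d+1)(k+1)}
\geq e^{-Kk}k^{-\alpha k}.
\]

Suppose that the event occurs and let $w\in\partial\Sigma_j$. The points nearest
to $w$ are those that minimise $f(y)=\|y\|^2-2\langle y,w\rangle+t_j^2$. For
$y=te_i+\xi$ in a cylinder,
\[
f(y)=(t-t_j)^2+2t\,(t_j-\langle w,e_i\rangle)+\|\xi\|^2-2\langle\xi,w\rangle .
\]
The second term is non-negative and vanishes for some $i$. For that $i$, the
point in $Z_{ij}$ has $f\leq(2\eta^2+4d\eta)/k^2<1/(4k^2)$. On every $Z_{i'j'}$ with
$j'\neq j$ we have $f\geq((1-\eta)^2-4d\eta)/k^2>1/(2k^2)$. Moreover $f\geq4/5$ on
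$b(0,\eta)$ and $f\geq1$ outside $b$. Hence $\partial\Sigma_j$ meets only Voronoi
cells with a nucleus in $\bigcup_iZ_{ij}$.

It follows that the cell of any $x\in\Phi\cap b(0,\eta)$ lies in the interior of
$\Sigma_0$, and that no cell meets both $\partial\Sigma_j$ and
$\partial\Sigma_{j+1}$. By induction, $U_j(x)$ lies in the interior of $\Sigma_j$
for $j\leq k$. By convexity, $W_k(x)\subset\Sigma_k\subset b$. On our event, any
kernel of order $k$ therefore has $\int_b\widehat\lambda_g\geq2\lambda|b|$, so that
$|b|^{-1}\int_b(\widehat\lambda_g-\lambda)^2\geq\lambda^2$. Take expectations and use
stationarity.
\end{proof}

\subsection{The probability of a trap}

Next we show that, to leading order in the exponent, no other way of enclosing
a point is more likely. Work under $\PP^0$, write $U_j=U_j(0)$, and let $L_j$ be
the set of points exactly $j$ steps from the origin. Note that $L_0,\dots,L_j$
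determine $U_{j-1}$. Given $m\geq M\geq2$, call an index $j\geq1$ {\em thin\/} if
\begin{equation}\label{e:thin}
n(L_{j-1}\cup L_j\cup L_{j+1})\leq M,\qquad |U_{j-1}|\leq Mm,\qquad
|U_j|\leq(1+M/m)\,|U_{j-1}| .
\end{equation}
Whatever its shape, a thin layer almost fixes $d+1$ points of the next one.

\begin{res}\label{l:pin}
There is a set ${\cal R}_j\subset(\R^d)^{d+1}$, determined by $L_0,\dots,L_j$, with
$|{\cal R}_j|\leq M^Km^{-\alpha}$, which contains a tuple of $d+1$ distinct points
of $L_{j+1}$ whenever $j$ is thin.
\end{res}

\begin{proof}
Write $a\lesssim a'$ for $a\leq M^Ka'$. If $n(L_{j-1}\cup L_j)>M$ or
$|U_{j-1}|>Mm$, take ${\cal R}_j=\emptyset$. Otherwise we proceed in four steps.

{\em Normalisation.} The boundary of $U_{j-1}$ is covered by the at most $M^2$
hyperplanes that bisect pairs in $L_{j-1}\cup L_j$. They cut space into at most
$M^K$ convex regions, and $U_{j-1}$ is a union of some of these. Take the largest
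region in $U_{j-1}$, breaking ties by a fixed rule. Write its inscribed ellipsoid
of maximal volume as $w_0+Tb(0,1)$, with $T$ symmetric and positive definite. By
John's theorem the ellipsoid fills a fraction at least $d^{-d}$ of the region, so
$\tau=\det T$ satisfies
\[
|U_{j-1}|\lesssim\tau\lesssim m .
\]
Denote images under $w\mapsto T^{-1}(w-w_0)$ by primes, and let ${\cal V}$ be the
set of unit normals, of either sign, to the images of the bisectors. So far
only $L_0,\dots,L_j$ have been used. If $j$ is thin, as we assume in the next two
steps, then
\[
b(0,1)\subset U_{j-1}',\qquad |U_j'|\lesssim1,\qquad
|C(x)'|\lesssim1/m\quad\mbox{for }x\in L_j .
\]

{\em A flat cell in any direction.} Let $e$ be a unit vector and
$P\subset b(0,1)$ a Borel set with $|P|\gtrsim1$. Follow the ray in direction $e$
from $p\in P$ until it first leaves $U_j'$. By Fubini's theorem, the integral over
$P$ of the distance travelled is at most $2|U_j'|$, so the distance is $\lesssim1$
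on at least half of $P$. Almost every ray passes from cell to cell transversally
through facets. Let $C(z)'$ be the first cell that it enters outside $U_j'$, let
$C(x)'$ be the preceding cell, and let $C(y)'$ be the one before that. Then
$z\in L_{j+1}$, $x\in L_j$ and $y\in L_{j-1}\cup L_j$. There are at most $M^3$
triples, so there is a set $P^*\subset P$ with $|P^*|\gtrsim1$ whose rays all
travel a distance $\lesssim1$ and produce the same triple.

Let $F$ and $G$ be the intersections of the facets $C(x)'\cap C(z)'$ and
$C(y)'\cap C(x)'$ with a ball of radius $\lesssim1$ that contains these parts of
the rays. Let $\Pi$ be the hyperplane through $F$, and $\nu$ its unit normal
pointing towards $C(z)'$. The projections of $F$ and $G$ along $e$ both cover that
of $P^*$, which has $(d-1)$-volume at least $|P^*|/2$. Hence $F$ and $G$ have
$(d-1)$-volume $\gtrsim1$. As that of $F$ is also $\lesssim1$,
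\begin{equation}\label{e:transversal}
\langle\nu,e\rangle\gtrsim1 .
\end{equation}
The cell $C(x)'$ contains the cone over $F$ with any of its points as apex, and
its volume is $\lesssim1/m$. So the whole cell lies within distance $\lesssim1/m$
of $\Pi$. This applies to the nucleus $x'$ and to $G$. The convex set $G$ has
diameter $\lesssim1$, and therefore width $\gtrsim1$ in every direction of its own
hyperplane. The component of $\nu$ parallel to that hyperplane must then have
length $\lesssim1/m$. To summarise,
\begin{equation}\label{e:flat}
\delta:={\rm dist}(x',\Pi)\lesssim1/m,\qquad{\rm dist}(\nu,{\cal V})\lesssim1/m .
\end{equation}
Note also that $P^*$ lies strictly on the side of $\Pi$ opposite to $C(z)'$.

{\em Choice of directions.} Apply the previous step for $i=0,\dots,d$ in turn,
starting with $P=b(0,1)$ and using each $P^*$ as the next $P$. Let $e_0$ be a unit
eigenvector for the least eigenvalue of $T$, and let $e_1=-e_0$. For $i\geq2$,
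choose $e_i$ orthogonal to $\nu_1,\dots,\nu_{i-1}$, with its sign such that
$\langle e_i,\nu_0\rangle\leq0$. Then $\langle e_i,\nu_l\rangle\leq0$ for all $l<i$,
so the rays at stage $i$ never reach $C(z_l)'$. Hence $z_0,\dots,z_d$ are distinct.

By (\ref{e:transversal}),
$|\det(\nu_1,\dots,\nu_d)|\geq\prod_{i=1}^d\langle\nu_i,e_i\rangle\gtrsim1$, and
Hadamard's inequality gives $\prod_{i=1}^d\|T^{-1}\nu_i\|\gtrsim1/\tau$. Furthermore,
$\|T^{-1}\nu_0\|\geq\langle\nu_0,T^{-1}e_0\rangle\gtrsim\tau^{-1/d}$. Thus
\begin{equation}\label{e:product}
\prod_{i=0}^d\|T^{-1}\nu_i\|\gtrsim\tau^{-(d+1)/d}.
\end{equation}
In the original coordinates, $z_i$ is the mirror image of $x_i$ in their
bisector, that is,
\begin{equation}\label{e:mirror}
z_i=x_i+2\delta_i\,T^{-1}\nu_i/\|T^{-1}\nu_i\|^2 .
\end{equation}

{\em Volume.} Define ${\cal R}_j$ as the set of all tuples of the form
(\ref{e:mirror}) with $x_i\in L_j$, $\delta_i>0$ and unit vectors $\nu_i$ that satisfy
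(\ref{e:flat}) and (\ref{e:product}), with the constants just obtained. The map
$\nu\mapsto T^{-1}\nu/\|T^{-1}\nu\|$ of the unit sphere has Jacobian
$\tau^{-1}\|T^{-1}\nu\|^{-d}$. In polar coordinates about $x_i$, therefore,
\[
dz_i=2^d\delta_i^{d-1}\tau^{-1}\|T^{-1}\nu_i\|^{-2d}\,d\delta_i\,d\nu_i .
\]
There are at most $M$ choices for $x_i$. By (\ref{e:flat}), the integral of
$\delta_i^{d-1}$ is $\lesssim m^{-d}$ and $\nu_i$ ranges over a set of surface
measure $\lesssim m^{1-d}$. Using (\ref{e:product}), we conclude that
\[
|{\cal R}_j|\lesssim(m^{1-2d}\tau^{-1})^{d+1}\,\tau^{2(d+1)}
=(\tau m^{1-2d})^{d+1}\lesssim m^{-\alpha}.
\]
\end{proof}

\begin{res}\label{l:trap}
For $0<\eps<1/4$ and all sufficiently large integers $m$,
\[
\PP^0\left(U_m\subset b(0,m^{(1+\eps)/d})\right)\leq m^{-(\alpha-K\eps)m}.
\]
\end{res}

\begin{proof}
Put $b=b(0,m^{(1+\eps)/d})$, $M=m^{3\eps}$, $j_0=\lceil m^{1-\eps}\rceil$ and
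$t=\exp(-m^{2\eps})$. We discard two events. The first is that $b$ contains more
than $2|b|$ points, which has probability at most $\exp(-cm^{1+\eps})$. The second
is that $U_m\subset b$ and $|U_{j_0}|<t$. In that case each point of $B_{j_0}(0)$
is within distance $Kt^{1/d}$ of its nearest neighbour. Picking one point from
each of $L_3,L_6,\dots$, we obtain $\lfloor j_0/3\rfloor$ disjoint close pairs
in $\Phi$. The probability of this is at most
$(K|b|t)^{\lfloor j_0/3\rfloor}\leq\exp(-cm^{1+\eps})$.

Suppose that $U_m\subset b$ and that neither event occurs. Among the indices
$j<m$, the first condition in (\ref{e:thin}) fails at most $6|b|/M=o(m)$ times,
and the second never fails. The third fails at most
\[
j_0+\frac{\log(|b|/t)}{\log(1+M/m)}=o(m)
\]
times. So at least $(1-\eps)m$ indices are thin.

Let $A_j$ be the event that ${\cal R}_j$ contains a tuple of distinct points of
$L_{j+1}$. It is determined by $L_0,\dots,L_{j+1}$. Deleting points of $L_{j+1}$
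does not alter the Voronoi cells of the points in $B_{j-1}(0)$, and so leaves
$L_0,\dots,L_j$ unchanged. For any function $f\geq0$ of these layers,
$f1_{A_j}$ is thus bounded by the sum, over all tuples $z$ of distinct non-zero
points of the pattern, of $f1\{z\in{\cal R}_j\}$ evaluated with $z$ deleted. By
the multivariate Mecke formula this sum has mean $\EE^0[f\,|{\cal R}_j|]$. Hence
\[
\PP^0(A_j\mid L_0,\dots,L_j)\leq M^Km^{-\alpha}.
\]
We may assume that the right hand side is at most one, as otherwise the lemma
is trivial. By successive conditioning, the probability that at least $(1-\eps)m$
of $A_1,\dots,A_{m-1}$ occur is at most $2^m(M^Km^{-\alpha})^{(1-\eps)m}$.
Lemma~\ref{l:pin} now gives the result.
\end{proof}

\subsection{An upper bound for the variance}

It remains to show that, away from traps, the mass can be spread evenly. Fix
$0<\eps<1/4$ and let $k\to\infty$. Put
\[
\theta=\eps/(2d),\qquad m=\lfloor(1-\eps)k\rfloor,\qquad\ell=m^{(1+\eps)/d}.
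\]
We use three nested grids of half-open cubes: {\em tiles\/} of side $s=k^\theta$,
{\em boxes\/} of side $r\sim k^{4/5}$, and {\em blocks\/} of volume
$V\sim\exp(k^{21/20})$. For a box $q$, let $jq$ be the concentric cube of side
$jr$. A tile is {\em deviant\/} if its number of points lies outside
$[s^d/2,3s^d/2]$. A box $q$ is {\em good\/} if
\begin{itemize}
\item[(i)] the deviant tiles in $7q$ have total volume at most $k^{1+\theta}$ and
contain at most $k^{1+\theta}$ points;
\item[(ii)] $U_m(x)\not\subset b(x,\ell)$ for every $x\in\Phi\cap7q$.
\end{itemize}
For a tile with $N$ points, let $X=s^d+N$ if it is deviant and $X=0$ otherwise.
The Poisson tail bound and the Cauchy--Schwarz inequality give
$\EE e^{\gamma X}\leq1+e^{-cs^d}$ for a small constant $\gamma>0$. There are
polynomially many tiles in $7q$, so (i) fails with probability at most
$2\exp(-\gamma k^{1+\theta})$. Together with Lemma~\ref{l:trap} and the
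Campbell--Mecke theorem, this shows that for large $k$,
\begin{equation}\label{e:bad}
\PP(q\mbox{ is not good})\leq k^{-(\alpha-K\eps)k}.
\end{equation}

\begin{res}\label{l:box}
Let $k$ be sufficiently large, $q$ a good box and $q'\subset3q$ a box. Then
$\Phi\cap q\neq\emptyset$, and there are probability densities
$h_{q'}(\cdot\mid x)$ on $W_k(x)\cap q'$, $x\in\Phi\cap q$, whose average is the
uniform density on $q'$.
\end{res}

\begin{proof}
All estimates are uniform over patterns for which $q$ is good. By (i), $7q$
contains no vacant ball of radius $R=Kk^{(1+\theta)/d}$. Note that $R=o(\ell)$ and
$\ell=o(r)$. Thus every Voronoi cell that meets $5q$ lies within distance $R$ of
its nucleus, and every Delaunay cell that meets $3q$ lies in $4q$.

Call a tile that meets $6q$ {\em clear\/} if there is no deviant tile within
distance $10\sqrt d\,s$ of it. The other tiles that meet $6q$ have total volume
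and number of points $O(k^{1+\theta})=o(r^d)$. Near a clear tile there is no vacant
ball of radius $\sqrt d\,s$. Hence the Voronoi cells of its points have diameter
$O(s)$. Also, the nuclei of the Voronoi cells that meet it, and the vertices of the
Delaunay cells that meet it, lie within distance $2\sqrt d\,s$ of it. Any two of
these points are $O(s^d)$ steps apart, since the segment between them meets only
$O(s^d)$ Voronoi cells.

Fix $x\in\Phi\cap4q$. By (ii), the connected set $U_m(x)$ contains a location
$p_i$ with $\|p_i-x\|=iR$ for each integer $1\leq i\leq\ell/R$. Choose $p$
uniformly among the $p_i$ and, independently, $u$ uniformly in $3q$. We count the
Voronoi cells met by the segment $[p,u]\subset5q$. At most $O(rs^d)$ of them have
a nucleus in a clear tile. There are $O(k^{1+\theta})$ other candidates $w$, and
$C(w)$ is met only if the segment passes within distance $R$ of $w$. Given $p$,
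the direction of $u-p$ has a bounded density. Since $d\geq2$, the conditional
probability is therefore at most $K\min\{1,R/\|p-w\|\}$. Because
$\|p_i-w\|\geq|\,iR-\|w-x\|\,|$, its average over $p$ is $O((R/\ell)\log k)$.
The mean number of cells met is thus
\[
O\left(rs^d+k^{1+\theta}(R/\ell)\log k\right)
=O\left(k^{4/5+\eps/2}+k^{1-\theta/2}\log k\right)=o(k).
\]

By Markov's inequality, all but a fraction $o(1)$ of the tiles in $3q$ are clear
and meet $U_{m+\lfloor\eps k/2\rfloor}(x)$. As $m+\eps k/2+O(s^d)\leq k-1$, these
tiles are contained in $W_k(x)$ and their points belong to $B_{k-1}(x)$. The
remaining tiles in $3q$ contain $o(r^d)$ points, whereas
$N=n(\Phi\cap q)\geq(1/2-o(1))r^d$. So, for every $x\in\Phi\cap4q$,
\begin{equation}\label{e:half}
|W_k(x)\cap q'|\geq r^d/2,\qquad n(B_{k-1}(x)\cap q)\geq N/2 .
\end{equation}

Let $S\subset\Phi\cap q$ be non-empty. We claim that $\bigcup_{x\in S}W_k(x)$
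covers a fraction at least $n(S)/N$ of $q'$. If $n(S)\leq N/2$, this follows from
the first inequality in (\ref{e:half}). Otherwise, take any $u\in q'$ and a vertex
$y$ of a Delaunay cell containing $u$. By the second inequality, $B_{k-1}(y)$
contains some $x\in S$, and then $u\in W_k(x)$. The claim is Hall's condition for
the finite network joining each $x$, with supply $1/N$, to the Delaunay cells
$D\subset W_k(x)$, with demands $|D\cap q'|/r^d$. The max-flow min-cut theorem
provides the densities.
\end{proof}

To exchange mass between boxes we use the matching theorem of Leighton and Shor
\cite{LeigShor89} and Shor and Yukich \cite{ShorYuki91}, in the following form
implied by \cite[Theorem~1.1]{GarcSlep15}. For $N$ independent uniform points in
the unit cube of dimension $d\geq2$, except with probability $O(1/N)$, the
empirical distribution can be coupled with the uniform one so that no mass moves
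further than $K(\log N)^{3/4}N^{-1/d}$.

\begin{thm}\label{t:main}
For a stationary Poisson process on $\R^d$, with $d\geq2$ fixed,
\[
\lim_{k\to\infty}\frac{\log v_d(k)}{k\log k}=-2(d^2-1).
\]
\end{thm}

\begin{proof}
By Theorem~\ref{t:lower}, only the upper bound is needed. Shift the grids by a
vector that is uniform in a block and independent of $\Phi$. Call a block with
$N$ points {\em matched\/} if there are numbers $\pi(q,q')\geq0$, indexed by pairs
of its boxes and zero unless $q'\subset3q$, such that
\[
\sum_{q'}\pi(q,q')=n(\Phi\cap q),\qquad\sum_q\pi(q,q')=Nr^d/V .
\]
Except with probability $O(1/V)$ we have $V/2\leq N\leq2V$. As
$(\log V)^{3/4}\sim k^{63/80}=o(r)$, the matching theorem shows that a block is
matched with probability $1-O(1/V)$.

For a point $x$ in a good box $q$ of a matched block, put
\begin{equation}\label{e:rule}
g(\cdot\mid x)=\sum_{q'}\frac{\pi(q,q')}{n(\Phi\cap q)}\,h_{q'}(\cdot\mid x).
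\end{equation}
For all other points use $g_0$. Both $\pi$ and $h$ solve finite systems of linear
constraints. Taking the solutions of least Euclidean norm makes $g$ measurable and
invariant under joint translation of the pattern and the grids. Its average over
the shift is a kernel of order $k$, so
$v_d(k)\leq\EE(\widehat\lambda_g-1)^2$ by Jensen's inequality.

Let $N$ now refer to the block that contains the origin. Under (\ref{e:rule}),
the points of $q$ together contribute the constant $\pi(q,q')r^{-d}$ on $q'$. Hence
$0\leq\widehat\lambda_g\leq N/V+\rho_0$. Let $\Omega$ be the event that
${\cal E}(k,k)$ occurs, that this block is matched and contains $b(0,2k^2)$, and
that all boxes meeting $b(0,2k^2)$ are good. On $\Omega$ we have
$\widehat\lambda_g=N/V$. By Lemma~\ref{l:range} and (\ref{e:bad}), for large $k$,
\[
\PP(\Omega^c)\leq Kk^de^{-ck^d}+O(k^2V^{-1/d})+Kk^{2d}\,\PP(q\mbox{ is not good})
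\leq k^{-(\alpha-K\eps)k}.
\]
For fixed $p>2$, H\"older's inequality gives
\[
v_d(k)\leq\frac1V+\left(\EE(1+N/V+\rho_0)^p\right)^{2/p}\,\PP(\Omega^c)^{1-2/p}.
\]
By Lemma~\ref{l:moments}(b), the moment grows at most polynomially in $k$.
Therefore
\[
\limsup_{k\to\infty}\frac{\log v_d(k)}{k\log k}\leq-(\alpha-K\eps)(1-2/p).
\]
Let $p\to\infty$ and $\eps\to0$.
\end{proof}

\section{Poisson processes on the line}

For $d=1$, the restriction on the support confines the integrated estimator to a
band around the counting function. This is a taut string problem. Lifshits and
Podchishchailov \cite{LifsPodc24} solved its Brownian analogue through the costs
$(\cdot-s)_+$, and found the energy $\pi^2/(6h^2)$ per unit time in a band of width
$h$. We take the same route. For a Poisson process it leads to a finite dam and to
Erlang's sum for a queue with constant service times,
\[
w_\mu(z)=\sum_{0\leq j\leq z}\frac{(\mu(j-z))^j}{j!}\,e^{\mu(z-j)},\qquad z\geq0 .
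\]
This is the continuous solution of $w'(z)=\mu\,[w(z)-w(z-1)1\{z\geq1\}]$ with
$w(0)=1$.

\begin{thm}\label{t:line}
For a stationary Poisson process on $\R$ and all $k\geq1$,
\[
v_1(k)=2\int_0^\infty\left\{\frac1{w_\mu(2k)}-(1-\mu)_+\right\}\frac{d\mu}{\mu^3}>0 .
\]
As $k\to\infty$, $v_1(k)\sim\pi^2/(24k^2)$.
\end{thm}

For $k=1$ we have $w_\mu(2)=e^{2\mu}-\mu e^\mu$, and numerical integration gives
$v_1(1)\approx0.52$, against $0.71$ for the DTFE.

\medskip

\begin{proof}
Under $\PP^0$, number the points in increasing order with $x_0=0$. The gaps
$\xi_i=x_{i+1}-x_i$ are independent unit exponentials, and
$W_k(x_j)=[x_{j-k},x_{j+k}]$. Put $h=2k-1$. For a kernel $g$ of order $k$, define
\[
Z_i=k-1+\sum_{j\leq i}\int_{x_i}^\infty g(u\mid x_j)\,du
-\sum_{j>i}\int_{-\infty}^{x_i}g(u\mid x_j)\,du .
\]
The sums have at most $k$ and $k-1$ non-zero terms respectively, so $(Z_i)$ is a
stationary sequence in $[0,h]$. The mass in the $i$-th gap is
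$m_i=1+Z_i-Z_{i+1}$. By (\ref{e:CM}) and Jensen's inequality,
\begin{equation}\label{e:gap}
\EE(\widehat\lambda_g-s)_+\geq\EE^0(m_0-s\xi_0)_+ ,
\end{equation}
with equality if $\widehat\lambda_g$ is constant on gaps.

Conversely, let $(Z_i)$ be a shift covariant function of the gaps with values in
$[0,h]$ and all $m_i\geq0$. Let $\Lambda$ interpolate $\Lambda(x_i)=i+k-1-Z_i$
linearly. Then $\Lambda(x_{j-k})\leq j-1$ and $\Lambda(x_{j+k})\geq j$. Hence
$g(u\mid x_j)=\Lambda'(u)1\{j-1<\Lambda(u)<j\}$ is a kernel of order $k$ with these
gap masses, and equality holds in (\ref{e:gap}).

Fix $s>0$ and consider the recursion
\[
X_i=Y_i+1-s\xi_i,\qquad I_i=(-X_i)_+,\qquad J_i=(X_i-h)_+,\qquad
Y_{i+1}=X_i+I_i-J_i .
\]
It resets to zero whenever $s\xi_i\geq h+1$, so it has a stationary solution in
$[0,h]$ in which $Y_i$ is a function of the earlier gaps. The choice $Z=Y$ gives
$m_i\geq0$ and $(m_i-s\xi_i)_+=J_i$. For any other $Z$,
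\[
(Y_{i+1}-Z_{i+1})_++J_i\leq(X_i-Z_{i+1})_+\leq(Y_i-Z_i)_++(m_i-s\xi_i)_+ ,
\]
where the first inequality uses $0\leq Z_{i+1}\leq h$. Taking expectations shows
that $Y$ is optimal. Write $I(s)=\EE^0I_0$ and $J(s)=\EE^0J_0$. By
Theorem~\ref{t:scaling}, $\EE(\rho-s)_+=J(s)$, and by stationarity
$I(s)-J(s)=s-1$. Therefore
\begin{equation}\label{e:v1}
v_1(k)=2\int_0^\infty\{J(s)-(1-s)_+\}\,ds=2\int_0^\infty\min\{I(s),J(s)\}\,ds .
\end{equation}

Let $\mu=1/s$ and let $G$ be the distribution function of $X_0$. As $\xi_0$ is
exponential and independent of $Y_0$, we have
$G'(z)=\mu\,[G(z)-\PP^0(Y_0\leq z-1)]$ almost everywhere. For $0<z<2k$, the last
probability is $G(z-1)1\{z\geq1\}$. Since $G(2k)=1$, it follows that
$G(0)=1/w_\mu(2k)$. By lack of memory, $I(s)=sG(0)$. Substituting
$\min\{I,J\}=I(s)-(s-1)_+$ in (\ref{e:v1}) gives the stated integral.

For the asymptotics, write $s=(e^\gamma-1)/\gamma$ with $\gamma\neq0$, so that
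$\EE^0e^{\gamma(1-s\xi_0)}=1$. Then $\EE^0e^{\gamma X_0}=\EE^0e^{\gamma Y_1}$, which
says that
\[
e^{\gamma h}\,\EE^0(e^{\gamma J_0}-1)=\EE^0(1-e^{-\gamma I_0})=\gamma e^{-\gamma}I(s).
\]
As $0\leq J_0\leq1$, we get $I(s)=e^{\gamma(2k+\vartheta)}J(s)$ for some
$\vartheta=\vartheta(s,k)\in[0,1]$. Hence
\[
\min\{I(s),J(s)\}=\frac{|s-1|}{e^{|\gamma|(2k+\vartheta)}-1}>0 .
\]
Now $|s-1|\,ds/d\gamma$ is at most $|\gamma|e^{2|\gamma|}$ and is asymptotic to
$|\gamma|/4$ at zero. Substituting $\gamma=y/(2k)$ in (\ref{e:v1}), we obtain by
dominated convergence
\[
k^2v_1(k)\to\frac18\int_{-\infty}^\infty\frac{|y|}{e^{|y|}-1}\,dy=\frac{\pi^2}{24}.
\]
\end{proof}

\begin{cor}
For every $d\geq1$, $0<v_d(1)<c_d$. For a stationary Poisson process, a single
step of (\ref{e:iteration}) strictly lowers the variance of the piecewise
constant DTFE.
\end{cor}

\begin{proof}
Positivity is contained in Theorems~\ref{t:lower} and \ref{t:line}. Suppose that
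$\EE\rho_1^2=\EE\rho_0^2$. Equality in (\ref{e:Jensen}) then forces $\rho_0$ to be
almost everywhere constant on each $W_1(x)$, and hence on $\R^d$. By ergodicity
its variance is zero, which contradicts $v_d(1)>0$.
\end{proof}

\section{Discussion}

The variance found in \cite{Lies09} can be lowered in every dimension without
moving any mass out of the contiguous Voronoi cells. On the line, the greatest
possible saving is about $27\%$. No finite number of rings removes the variance
altogether. As the number of rings grows, the least variance decays like $k^{-2}$
on the line, while for $d\geq2$ its logarithmic order is set by clusters enclosed
in nested simplices.

These statements concern a stationary Poisson process on the whole space, so edge
effects play no role. Definition~\ref{d:kernel} limits where mass is put and not
which points are inspected. The lower bounds therefore apply to every local rule
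of order $k$, whereas approaching $v_d(k)$ may take many iterations and distant
data. We have not studied the bias of the iterates for a varying intensity. The
values of $v_2(1)$ and $v_3(1)$ remain open, as does the question whether
Theorem~\ref{t:lower} is sharp up to a factor $e^{O(k)}$.

\end{document}
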